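\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\sig}{\mathcal{S}}
\newcommand{\alg}[1]{\textsf{\upshape #1}}
\newcommand{\del}[1]{\pi_{\overline{#1}}}
\newcommand{\crep}[2]{\textnormal{\textsc{CRep}}\langle #1,#2\rangle}
\newcommand{\ZN}{\mathbb{Z}_N}

\title{The Cardinality-Repair Dichotomy for Functional Dependencies\\
by a Single Reduction from Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cardinality repair of a relation is a largest set of its tuples that
satisfies a given set of functional dependencies. Livshits and Kimelfeld
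classified the complexity of finding one over a fixed schema: the problem
is solvable in polynomial time if three simplification rules eliminate all
the dependencies, and is NP-hard otherwise. (The third rule has to be
stated with attribute closures, as in their later work with Roy.) We give
a short proof of this dichotomy. The earlier hardness proofs divide the
schemas that cannot be simplified into five classes and treat them through
four base problems, one of which rests on triangle packing. We show that
one direct reduction from CNF satisfiability handles all of these schemas.
The only outside results we use are the NP-hardness of satisfiability and
the tractability of weighted bipartite matching.
\end{abstract}

\noindent\textbf{Keywords.} Database Repairs; Functional Dependencies;
Complexity Dichotomy; Closed Sets

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation, mostly following Livshits and
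Kimelfeld~\cite{LK17}, and describes consistency in terms of closed sets
of attributes.

\subsection{Relational Signatures and Instances}

A \emph{signature} $\sig$ consists of a relation symbol and a finite set
$U$ of \emph{attributes}. A \emph{fact} $f$ assigns a constant $f[A]$ to
each $A\in U$, and an \emph{instance} is a finite set of facts. There are
infinitely many constants, so we may use (encodings of) numbers and tuples
as constants. For $X\subseteq U$, we write $f[X]$ for the restriction of
$f$ to $X$. The \emph{agreement set} of two facts $f$ and $g$ is
$\set{A\in U\mid f[A]=g[A]}$.

\subsection{Functional Dependencies}

A \emph{functional dependency} (FD) has the form $Z\to W$ with
$Z,W\subseteq U$, and $Z$ is its \emph{left-hand side} (lhs). It requires
that facts that agree on $Z$ also agree on $W$. An \emph{FD schema}
$(\sig,\Delta)$ is a signature together with a set of FDs, and an instance
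that satisfies all of them is \emph{consistent}. An FD with $W\subseteq Z$
is \emph{trivial}. Trivial FDs require nothing, and \emph{we always
discard them}.

A set $S\subseteq U$ is \emph{closed} if $Z\subseteq S$ implies
$W\subseteq S$ for every FD $Z\to W$ of $\Delta$. The \emph{closure} $X^+$
is the smallest closed set that contains $X$. Two facts \emph{conflict} if
their agreement set is not closed. This says precisely that they violate
some FD, so an instance is consistent if and only if no two of its facts
conflict. This view of FDs is classical; see, e.g., Beeri et
al.~\cite{BDFS84}.

A \emph{local minimum} is an lhs of $\Delta$ that is minimal under
inclusion. Every lhs contains a local minimum, and distinct local minima
are incomparable.

\begin{observation}\label{obs:min}
A local minimum is not closed, and all of its proper subsets are closed.
\end{observation}

Indeed, a local minimum is the lhs of a nontrivial FD, whereas a proper
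subset of it contains no lhs.

For $K\subseteq U$, let $(\del{K}(\sig),\del{K}(\Delta))$ be the schema
obtained by deleting the attributes of $K$ from $\sig$ and from both sides
of each FD. If $K\subseteq S$, then a set $Z$ is contained in $S$ exactly
when $Z\setminus K$ is contained in $S\setminus K$. This gives the
following.

\begin{observation}\label{obs:del}
A set $S\supseteq K$ is closed under $\Delta$ if and only if
$S\setminus K$ is closed under $\del{K}(\Delta)$. Hence, two facts that
agree on $K$ conflict under $\Delta$ if and only if their restrictions to
$U\setminus K$ conflict under $\del{K}(\Delta)$.
\end{observation}

\subsection{Repairs}

A \emph{cardinality repair}, or \emph{C-repair}, of an instance $I$ is a
consistent subset of $I$ of maximum size. In the problem
$\crep{\sig}{\Delta}$, the schema is fixed, the input is $I$, and the goal
is to compute a C-repair of $I$. Our restriction to one relation symbol
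loses nothing. Facts of different relations never conflict, so a schema
with several relations is tractable if all of them are, and NP-hard if one
of them is.

\section{Main Result}\label{sec:main}

The dichotomy is stated through three simplifications. Each of them
applies to a nonempty $\Delta$, selects a nonempty set $K$ of attributes,
and replaces $(\sig,\Delta)$ with $(\del{K}(\sig),\del{K}(\Delta))$.

\paragraph{Simplification 1.} An attribute $A$ belongs to every lhs.
Select $K=\set{A}$.

\paragraph{Simplification 2.} Some FD has the form $\emptyset\to W$.
Select $K=W$.

\paragraph{Simplification 3.} Two distinct left-hand sides $X$ and $Y$
satisfy $X^+=Y^+$, and every lhs contains $X$ or $Y$. Select $K=X\cup Y$.

\medskip
The test $\alg{CRepPTime}(\sig,\Delta)$ applies simplifications, in any
order, until none is applicable. It returns \emph{true} if no FD is left,
and \emph{false} otherwise. It takes polynomial time in the size of the
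schema, since each step deletes an attribute and closures are computable
in polynomial time.

\begin{theorem}[Livshits and Kimelfeld~\cite{LK17}; see
also~\cite{LKR20}]\label{thm:main}
Consider any run of $\alg{CRepPTime}$ on an FD schema $(\sig,\Delta)$. If
it returns true, then $\crep{\sig}{\Delta}$ is solvable in polynomial
time. If it returns false, then $\crep{\sig}{\Delta}$ is NP-hard. Thus,
assuming $\mathrm{P}\neq\mathrm{NP}$, the problem is solvable in
polynomial time if and only if the test returns true.
\end{theorem}

We have stated Simplification~3 as Livshits, Kimelfeld and
Roy~\cite{LKR20} do. In place of $X^+=Y^+$, the wording in~\cite{LK17}
asks for two FDs $X\to W$ and $Y\to W'$ of $\Delta$ with $Y\subseteq W$
and $X\subseteq W'$. Read literally, that wording makes the theorem false:
the test would accept $\set{A\to BC,\ BC\to A}$ and reject the equivalent
set $\set{A\to B,\ A\to C,\ BC\to A}$. Remark~\ref{rem:literal} shows that
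our proof covers the original wording as well, provided that right-hand
sides are written out in full.

The next two sections treat the tractable side, where the algorithm is the
known one. The new part of the proof is Section~\ref{sec:hard}.

\section{Finding a Cardinality Repair}\label{sec:alg}

We handle the three simplifications together, using the formulation of the
algorithm of~\cite{LKR20} given by Carmeli et al.~\cite{CGKLT21}. A pair
$(X,Y)$ of attribute sets, not both empty, is \emph{removable} if
$X^+=Y^+$ and every lhs contains $X$ or $Y$. In each simplification we
have $K=X\cup Y$ for a removable pair, namely $(\set{A},\set{A})$,
$(\emptyset,W)$ and $(X,Y)$, respectively.

Fix a run of the test that returns true. The recursive algorithm
$\alg{FindCRep}(\sig,\Delta,I)$ follows this run.
\begin{enumerate}
\item If $\Delta=\emptyset$, return $I$. Otherwise, let $(X,Y)$ be the
  removable pair of the next step of the run, and let $K=X\cup Y$.
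\item Partition $I$ into the nonempty \emph{blocks}
  $B_{xy}=\set{f\in I\mid f[X]=x,\ f[Y]=y}$.
\item For each block, delete the attributes of $K$ and call
  $\alg{FindCRep}$ over $(\del{K}(\sig),\del{K}(\Delta))$. Restore the
  deleted values in the result to obtain a set $M_{xy}\subseteq B_{xy}$.
\item Build a bipartite graph with a left node for each value $x$, a
  separate right node for each value $y$, and an edge $(x,y)$ of weight
  $|M_{xy}|$ for each block. Find a matching of maximum weight, and return
  the union of the sets $M_{xy}$ over its edges.
\end{enumerate}

\section{Tractability Side}\label{sec:easy}

\begin{lemma}\label{lem:easy}
If the run returns true, then $\alg{FindCRep}$ computes a C-repair of $I$
in polynomial time.
\end{lemma}

\begin{proof}
We use induction on the length of the run, the case $\Delta=\emptyset$
being immediate. The facts of a block agree on $K$. By
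Observation~\ref{obs:del} and the induction hypothesis, $M_{xy}$ is
therefore a C-repair of $B_{xy}$.

Take two facts from different blocks. If they agree on one of $X$ and $Y$,
then they disagree on the other, and they conflict because $X^+=Y^+$. If
they agree on neither, then they agree on no lhs and do not conflict.
Hence, $J\subseteq I$ is consistent exactly when the blocks it meets form
a matching and each $J\cap B_{xy}$ is consistent. It follows that the
output is consistent, and that no consistent $J$ has more facts than the
maximum weight of a matching, which is the size of the output.

The recursion has depth at most $|U|$, and the inputs of the calls at each
depth partition $I$. A maximum-weight matching in a bipartite graph can be
found in polynomial time~\cite{EK72}, so the total time is polynomial.
\end{proof}

\section{Hardness Side}\label{sec:hard}

Call a schema \emph{irreducible} if $\Delta\neq\emptyset$ and no
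simplification applies to it. The proof in~\cite{LK17} divides the
irreducible schemas into five classes and reaches them by four fact-wise
reductions from four base schemas. Each base schema has its own hardness
proof: three from variants of satisfiability, and one from packing
edge-disjoint triangles in tripartite graphs. Livshits, Kimelfeld and
Roy~\cite{LKR20} follow the same plan to obtain APX-hardness, a
strengthening that we do not treat. Miao et al.~\cite{MCLGL20} give
similar reductions for the first three base schemas, while keeping the
classification and the route through triangles for the fourth.

We use no base schemas. We first find one configuration of attribute sets
that is present in every irreducible schema, and then reduce
satisfiability using only that configuration.

\subsection{Hard Schemas}

\begin{lemma}\label{lem:sets}
Every irreducible schema has a local minimum $Y$ and attribute sets
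$X_1,X_2,X_3$, possibly with $X_1=X_2$, such that:
\begin{enumerate}
\item[(i)] $X_1$ and $X_2$ are not closed, and $X_3$ is closed;
\item[(ii)] an attribute that belongs to $X_i$ for two indices $i$ does so
  for all three;
\item[(iii)] no $X_i$ contains $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at least two local minima. A unique one would be contained in
every lhs, so Simplification~1 would apply if it were nonempty, and
Simplification~2 if it were empty.

If there are exactly two, then their closures differ, since
Simplification~3 does not apply. We can thus name them $X$ and $Y$ so that
$Y\not\subseteq X^+$, and we take $(X_1,X_2,X_3)=(X,X,X^+)$. If there are
three distinct local minima $X$, $X'$ and $Y$, we take
$(X_1,X_2,X_3)=(X,X',X\cap X')$. For both choices, (i) follows from
Observation~\ref{obs:min} and (ii) is immediate. Property (iii) holds by
$Y\not\subseteq X^+$ for the first choice and by incomparability for the
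second.
\end{proof}

Fix such sets and an integer $N\geq 2$. A \emph{point} is a triple
\[
  p=(p_1,p_2,p_3)=(j,\ j+\ell,\ \ell),\qquad j,\ell\in\ZN .
\]
Any two coordinates determine the third, so distinct points agree in at
most one coordinate. For a point $p$ and an arbitrary \emph{label} $t$, we
define a fact $f_t(p)$. As in the reductions of~\cite{LK17}, the value of
an attribute is chosen according to the sets that contain it, and $\odot$
is a fixed constant:
\[
v_A(p)=
\begin{cases}
\odot & \text{if $A$ is in all of $X_1,X_2,X_3$,}\\
p_i   & \text{if $A$ is in $X_i$ only,}\\
p     & \text{if $A$ is in none of them,}
\end{cases}
\qquad
f_t(p)[A]=
\begin{cases}
v_A(p) & \text{if $A\in Y$,}\\
\langle v_A(p),t\rangle & \text{if $A\notin Y$.}
\end{cases}
\]
By (ii), the definition of $v_A$ covers every attribute.

\begin{example}
For $\set{AB\to C,\ AC\to B,\ BC\to A}$ we may take
$(X_1,X_2,X_3)=(AB,AC,A)$ and $Y=BC$. The values of $f_t(p)$ on $A,B,C$
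are then $\langle\odot,t\rangle$, $j$ and $j+\ell$. For
$\set{A\to B,\ B\to C}$ we have $(X_1,X_2,X_3)=(B,B,BC)$ and $Y=A$, and
the values are $p$, $\langle\odot,t\rangle$ and $\langle\ell,t\rangle$.
\end{example}

\begin{lemma}\label{lem:facts}
Distinct pairs $(t,p)$ give distinct facts $f_t(p)$. Moreover:
\begin{enumerate}
\item[(a)] If $p\neq q$ and $p_i=q_i$, then $f_t(p)$ and $f_t(q)$ conflict
  when $i\in\set{1,2}$, and do not conflict when $i=3$.
\item[(b)] If $t\neq t'$, then $f_t(p)$ and $f_{t'}(q)$ conflict if and
  only if $p=q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\set{A\in U\mid v_A(p)=v_A(q)}$. Since distinct points agree in at
most one coordinate,
\[
S=\begin{cases}
U & \text{if $p=q$,}\\
X_i & \text{if $p\neq q$ and $p_i=q_i$,}\\
X_1\cap X_2\cap X_3 & \text{if $p$ and $q$ agree in no coordinate.}
\end{cases}
\]
By (iii), we have $Y\subseteq S$ if and only if $p=q$.

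The agreement set of $f_t(p)$ and $f_t(q)$ is $S$, so (a) follows
from~(i). For $t\neq t'$, the agreement set of $f_t(p)$ and $f_{t'}(q)$ is
$S\cap Y$. This is $Y$ when $p=q$, and a proper subset of $Y$ otherwise,
so (b) follows from Observation~\ref{obs:min}. Finally, facts with
different points differ on $Y$, and facts with the same point and
different labels are distinct because they conflict.
\end{proof}

\subsection{The Reduction}

We encode a variable by an even cycle of conflicts and a clause by a
clique. These are textbook devices; compare the truth-setting rings for
three-dimensional matching and the clause triangles for vertex cover
in~\cite[Section~3.1]{GJ79}. Lemma~\ref{lem:facts} lets us build them over
any irreducible schema.

\begin{lemma}\label{lem:sat}
If $(\sig,\Delta)$ is irreducible, then $\crep{\sig}{\Delta}$ is NP-hard.
\end{lemma}

\begin{proof}
We reduce from the NP-hard problem of deciding whether a CNF formula is
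satisfiable~\cite{GJ79}. Let $\psi$ have the variables $x_0,\dots,x_{n-1}$
and the clauses $c_0,\dots,c_{m-1}$, where $n,m\geq1$, and set $N=2n+m$.
We identify the literals $x_i$ and $\neg x_i$ with the elements $2i$ and
$2i+1$ of $\ZN$, and abbreviate $f_t((j,j+\ell,\ell))$ to $f_t(j,\ell)$.
The variables and clauses serve as $n+m$ distinct labels. The instance
$I$, which is computable in polynomial time, has one group of facts for
each label:
\begin{itemize}
\item for a variable $x_i$, the facts $f_{x_i}(j,\ell)$ with $j\in\ZN$ and
  $\ell\in\set{2i,2i+1}$;
\item for a clause $c_j$, the facts $f_{c_j}(j,\ell)$ where $\ell$ is a
  literal of $c_j$.
\end{itemize}
We claim that $\psi$ is satisfiable if and only if $I$ has a consistent
subset with at least $nN+m$ facts. The size of a C-repair then decides
satisfiability.

\paragraph{The ``if'' direction.}
Let $J$ be such a subset. The points in the group of a clause share their
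first coordinate, so by Lemma~\ref{lem:facts}(a), $J$ has at most one fact
of that group. Arrange the $2N$ facts in the group of $x_i$ cyclically, in
the order
\[
f_{x_i}(0,2i),\ \ f_{x_i}(0,2i+1),\ \ f_{x_i}(1,2i),\ \
f_{x_i}(1,2i+1),\ \ \dots,\ \ f_{x_i}(N-1,2i+1).
\]
Consecutive points agree alternately in the first coordinate and in the
second, since $j+(2i+1)=(j+1)+2i$ in $\ZN$. By Lemma~\ref{lem:facts}(a),
consecutive facts conflict. Hence, $J$ has at most $N$ facts of this
group, and it has $N$ only if it takes every second fact of the cycle.

Since $|J|\geq nN+m$, all of these bounds are attained. Each variable
$x_i$ therefore has exactly one literal $\ell$ such that
$f_{x_i}(j,\ell)\in J$ for all $j$. Let $\tau$ be the assignment that
makes these literals \emph{false}. For each clause $c_j$, the set $J$
contains a fact $f_{c_j}(j,\ell)$, where $\ell$ is a literal of $c_j$,
say over $x_i$. If $\ell$ were false under $\tau$, then $J$ would also
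contain $f_{x_i}(j,\ell)$, and the two facts would conflict by
Lemma~\ref{lem:facts}(b). So $\tau$ satisfies every clause.

\paragraph{The ``only if'' direction.}
Let $\tau$ satisfy $\psi$. For each variable $x_i$, select the $N$ facts
$f_{x_i}(j,\ell)$ in which $\ell$ is its false literal. For each clause
$c_j$, select one fact $f_{c_j}(j,\ell)$ in which $\ell$ is true. This
gives $nN+m$ facts.

Two selected facts with the same label have the same third coordinate
$\ell$, so they do not conflict by Lemma~\ref{lem:facts}(a). Two selected
facts with different labels have different points: for two variables the
literals differ, for two clauses the indices $j$ differ, and for a
variable and a clause one literal is false and the other is true. By
Lemma~\ref{lem:facts}(b), they do not conflict either.
\end{proof}

It remains to carry hardness back through a simplification, which we do by
the padding argument of~\cite{LK17}.

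\begin{lemma}\label{lem:pad}
For every $K\subseteq U$, if $\crep{\del{K}(\sig)}{\del{K}(\Delta)}$ is
NP-hard, then so is $\crep{\sig}{\Delta}$.
\end{lemma}

\begin{proof}
Extend each fact over $\del{K}(\sig)$ with the value $\odot$ on every
attribute of $K$. This map is injective, and it preserves both conflicts
and non-conflicts by Observation~\ref{obs:del}. Hence, it puts the
C-repairs of an instance in bijection with those of its image.
\end{proof}

\section{Proof of Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the run returns true, then Lemma~\ref{lem:easy} gives a polynomial-time
algorithm. If it returns false, then it ends at an irreducible schema,
whose problem is NP-hard by Lemma~\ref{lem:sat}. Applying
Lemma~\ref{lem:pad} to the steps of the run, from last to first, shows
that $\crep{\sig}{\Delta}$ is NP-hard.
\end{proof}

\begin{remark}\label{rem:literal}
Theorem~\ref{thm:main} also holds with the original wording of
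Simplification~3, provided that $Z\cup W$ is closed for every FD $Z\to W$.
Any FD set is brought to an equivalent set of this form by replacing each
$W$ with $Z^+\setminus Z$.

To see this, note that a step under the original wording is also a step
under ours. The form is preserved: the deleted set $K$ is the union of a
removable pair, so $K\subseteq Z^+=Z\cup W$ for every FD, and
$(Z\cup W)\setminus K$ is closed by Observation~\ref{obs:del}. Finally,
suppose that our Simplification~3 applies to FDs $X\to W$ and $Y\to W'$,
and that Simplification~1 does not apply. Then $X\cap Y=\emptyset$, so
$Y\subseteq X^+\setminus X\subseteq W$, and likewise $X\subseteq W'$. The
original rule therefore applies too. Thus, every complete run of the
original test is a complete run of the test in Section~\ref{sec:main}.
\end{remark}

\end{document}
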